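# A Short Proof of the Square-Root Regret Bound for Bandit-Based Robustness Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhang, and Li (2019) compute the robustness of an incentive mechanism with a continuum-armed bandit solver, CABS. Their main theorem states that, with probability $1-\delta$, the regret after $T$ simulation runs is $O(\sqrt T)$. We prove it with one application of Hoeffding's inequality at a fixed sample size and one of Cauchy–Schwarz. The bound is explicit, holds for all $T$ at once, and is sharp within a factor of three. It concerns the stopping rule analyzed in the original proof. The printed pseudocode uses a batched version of that rule, for which we show that the bound is false in general and prove the form that survives. We also show that the accompanying error rate guarantee needs a correction, and give one that preserves the regret bound.

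## Introduction

The robustness of an incentive mechanism is the amount of bounded rationality it tolerates before it stops doing its job. Hu, Zhang, and Li (2019), hereafter HZL, express this quantity as the root of an expected margin that can be observed only through simulation. Their solver finds the root by bisection, simulating each midpoint until the sign of its margin appears settled. Their efficiency theorem (HZL, Proposition 3) bounds the regret by $O(\sqrt T)$ without any smoothness assumption beyond continuity.

The original proof writes both the running time and the regret in terms of reciprocals of empirical averages. It then splits off the estimation errors, bounds two sums separately, and converts the result back into a function of $T$. Along the way it applies Hoeffding's inequality at a sample size determined by the same samples, which that inequality does not permit.

In this paper, we bound the sum of the *squared* expected margins instead. An arm with expected margin $\mu$ is abandoned after about $1/\mu^2$ runs, so it adds only a constant to this sum. Cauchy–Schwarz then gives the theorem. No reciprocal of an empirical average, error decomposition, or estimate at a random time is needed.

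The whole argument is the proof of Proposition 1 below. Propositions 2–4 are not used in it. They deal with two defects of the original presentation: the pseudocode checks the stopping condition less often than the proof assumes, and the claimed error rate overlooks repeated testing.

## Related Work

We know of no proof of the CABS regret bound other than that of HZL. Both steps of ours are standard elsewhere. Bounding a stopping time by inspecting one deterministic sample size is done, for example, by Perchet and Rigollet (2013) for successive elimination and by Frazier, Henderson, and Waeber (2019) for probabilistic bisection. The passage from per-arm sample counts to a square-root regret bound is textbook material (Slivkins 2019, Chapter 1). Our contribution is to observe that these two steps suffice for CABS, with its own confidence parameters.

A closely related solver is the sequential-test bisection of Yu, Banerjee, and Ritov (2025), which controls sign errors by adding a logarithmic factor to its stopping boundary. CABS has no such factor. Repeated testing at a fixed significance level is known to produce spurious conclusions (Robbins 1952; Anscombe 1954), and Proposition 3 is an instance of this. Moreover, a reliable test that must decide the sign needs an extra iterated logarithm in its sample size (Farrell 1964; Chen and Li 2015). Our correction therefore allows a test to abstain. It uses a first sample to choose the size of a second, an idea going back to Stein (1945).

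## Robustness Evaluation Framework

### Robustness Formulation

An arm is a bounded rationality level $\gamma\in[0,\gamma_c]$. Each run at $\gamma$ returns a fresh, independent sample of the margin $Q(\gamma)$. All samples lie in a known interval of length $\Delta$. Write $\mu(\gamma)=\mathbb EQ(\gamma)$.

As in HZL, $\mu$ is continuous, satisfies $\mu(0)\ge0\ge\mu(\gamma_c)$, and has a unique root $R$, the robustness. Thus $\mu$ is positive to the left of $R$ and negative to its right. The sample interval contains $0$, so $|\mu|\le\Delta$. If $\gamma_t$ is the arm of run $t$, the regret is

$$L(T)=\sum_{t=1}^T|\mu(\gamma_t)|.$$

### Continuum-Armed Bandit Solver

The inputs are an error rate $\delta\in(0,1)$ and an exploration depth $N$. Put

$$\alpha=\frac{1-(1-\delta)^{1/N}}2,\qquad c=\frac{\Delta^2}2\log\frac1\alpha .$$

Here $\alpha$ is the quantity $\delta_t=\delta_s/2$ of HZL, and

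$$(1-\alpha)^{2N}\ge(1-2\alpha)^N=1-\delta. \tag{1}$$

A *test* simulates one arm repeatedly. Let $\hat Q_n$ be the average of its first $n$ samples. The test stops, and reports the sign of $\hat Q_n$, at the first check where

$$n\hat Q_n^2\ge c. \tag{2}$$

As in the original theorem, the precision floor $\epsilon_l$ is zero, so there is no other reason to stop. HZL use two schedules of checks.

- **Sequential schedule.** Condition (2) is checked after every run, so the test stops at the first $n\ge c/\hat Q_n^2$. This is the integer form of the identity on which the original proof rests (HZL, Equation 6).
- **Batched schedule.** The first check is at $n_1=\lceil c/\Delta^2\rceil$. After a failed check at $n$, the next is at $\lceil c/\hat Q_n^2\rceil>n$, or never if $\hat Q_n=0$. This is the schedule of the pseudocode (HZL, Algorithms 1 and 2).¹

Algorithm 1 selects the arms. It performs at most $2N$ tests.

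> **Algorithm 1: CABS**
>
> Start with $A=\{0,\gamma_c\}$ and repeat $N$ times:
>
> 1. Test the midpoint of the two smallest points of $A$ and the midpoint of the two largest. If they coincide, test once.
> 2. Add the midpoints to $A$.
> 3. Delete $\min A$ if the left midpoint was reported positive. Delete $\max A$ if the right midpoint was reported negative.
>
> Return $[\gamma_L,\gamma_U]=[\min A,\max A]$.

¹ We read the "or" in the loop condition of their Algorithm 2 as "and", since otherwise the loop cannot end when $\epsilon_l=0$. We count ties as stops, and read the deletions in their Algorithm 3 according to the accompanying text.

## Theoretical Analysis

We use Hoeffding's inequality (Hoeffding 1963) in the following form. For a fixed number $n$ of independent samples with mean $\mu$ in an interval of length $\Delta$, and for either choice of sign,

$$\Pr\Big(\pm(\hat Q_n-\mu)\ge\sqrt{c/n}\Big)\le e^{-2c/\Delta^2}=\alpha. \tag{3}$$

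### Regret

The first proposition is the main theorem, with an explicit constant.

**Proposition 1.** *Under the sequential schedule, with probability at least $1-\delta$, at every time $T$ of the execution,*

$$L(T)\le\Delta\sqrt{\big(1+2\log(1/\alpha)\big)\,KT},$$

*where $K\le2N$ is the number of tests begun by time $T$. In particular, $L(T)=O(\sqrt T)$.*

*Proof.* Call a test *cheap* if its runs contribute at most $4c+\Delta^2$ to $\sum_t\mu(\gamma_t)^2$. Condition on the history at the start of a test, which fixes the mean $\mu$ of its arm. If $\mu=0$, the test is cheap. Otherwise assume $\mu>0$, by symmetry, and let $m=\lceil4c/\mu^2\rceil$.

A test that ends within $m$ runs is cheap, since $m\mu^2\le4c+\Delta^2$. A test that continues has failed (2) at $m$, so

$$\hat Q_m\le\sqrt{c/m}\le\mu-\sqrt{c/m}.$$

By (3), this has probability at most $\alpha$. Conditioning successively on the at most $2N$ tests and using (1), all of them are cheap with probability at least $1-\delta$. On that event, Cauchy–Schwarz gives, for every $T$,

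$$L(T)^2\le T\sum_{t=1}^T\mu(\gamma_t)^2\le TK(4c+\Delta^2)=TK\Delta^2\big(1+2\log(1/\alpha)\big).\qquad\square$$

The event does not depend on $T$, so $T$ may be the random total number of runs, as in HZL. The proof uses neither continuity, nor the way arms are selected, nor the correctness of any reported sign. It also applies to every test that stops earlier. This covers a positive floor $\epsilon_l$, as well as the smaller threshold printed in Equation 6 of HZL, which has $-\log(1-\alpha)$ in place of $\log(1/\alpha)$.

The constant is nearly the best possible. Take noiseless samples with $\mu=\pm p$ outside a neighborhood of $R=\gamma_c/3$ so small that no tested arm lies in it. At termination, $T=K\lceil c/p^2\rceil$ and $L(T)=pT\ge\sqrt{cKT}$. The upper bound exceeds $\sqrt{cKT}$ by the factor $\sqrt{4+2/\log(1/\alpha)}<3$.

### Batched Simulation

Under the batched schedule, an accidentally small average commits the solver to a very long batch. The next proposition shows that the $O(\sqrt T)$ claim still holds when the solver never divides by zero, but only with a constant that depends on the instance.

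Our counterexamples use $\gamma_c=1$, the sample interval $[-1,1]$, and

$$\mu(\gamma)=p(1-4\gamma),\qquad 0<p\le1/9. \tag{4}$$

Then $R=1/4$, and the first arm tested is $1/2$, with mean $-p$.

**Proposition 2.** *Fix $\delta$ and $N$, and use the batched schedule.*

*(a) Almost surely, either some check finds $\hat Q_n=0$ or $\sup_TL(T)<\infty$. Hence, for each instance with atomless sample distributions, there is a constant $B$ such that, with probability at least $1-\delta$, $L(T)\le B\sqrt T$ for all $T$.*

*(b) With atoms, the regret can be linear with probability greater than $\delta$. Without atoms, $B$ cannot be chosen as a function of $\Delta$, $\delta$ and $N$ alone.*

*Proof.* (a) Arms with $\mu=0$ cause no regret. At any other arm, extend the samples to an infinite sequence. Almost surely $\hat Q_n\to\mu$, so the nonzero values of $|\hat Q_n|$ have a positive infimum $\iota\le\Delta$. Unless a check finds zero, the test therefore ends within $\lceil c/\iota^2\rceil$ runs. There are at most $2N$ tests, which proves the first claim. Without atoms, zero averages have probability zero, and we take $B$ to be a $(1-\delta)$-quantile of $\sup_TL(T)$.

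(b) In (4), let $Q(\gamma)$ equal $\operatorname{sign}\mu(\gamma)$ with probability $|\mu(\gamma)|$, and $0$ otherwise. Choose $p$ with $(1-p)^{n_1}>\delta$. With probability $(1-p)^{n_1}$, the first batch consists of zeros. The solver then stays at $1/2$ forever, and $L(T)=pT$.

Now replace $Q$ by the atomless variable $(1-\eta)Q+\eta U$, with $U$ independent and uniform on $[-1,1]$. On the same event, $|\hat Q_{n_1}|\le\eta$. For small $\eta$, the first check fails and the second occurs at a time $T\ge c/\eta^2$. At that time,

$$L(T)/\sqrt T=(1-\eta)p\sqrt T\ge(1-\eta)p\sqrt c/\eta,$$

which is unbounded as $\eta\to0$. $\square$

### Error Rate

HZL also assert that $\Pr(R\notin[\gamma_L,\gamma_U])\le\delta$ (their Proposition 2). Their argument allows for one check per test, and the assertion fails under both schedules.

**Proposition 3.** *Let $N=1$ and $\delta<1/2$. For either schedule, some instance has $\Pr(R\notin[\gamma_L,\gamma_U])>\delta$.*

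*Proof.* In (4), give $Q(\gamma)$ the density $(1+3\mu(\gamma)x)/2$ on $[-1,1]$. We first show that the test ends almost surely in the limiting case $p=0$, where the samples are uniform. It suffices to treat the batched schedule, since the sequential one stops no later.

After a failed check at $n\ge4c$, put $\epsilon=|\hat Q_n|$, which is almost surely positive. The next batch has $b\le c/\epsilon^2$ runs, so $\epsilon\le\min\{1/2,\sqrt{c/b}\}$. The next check passes if the average of this batch has the sign of $\hat Q_n$ and modulus at least $\epsilon$. The conditional probability of this is at least

$$q=\inf_{b\ge1}\Pr\Big(\bar U_b\ge\min\{1/2,\sqrt{c/b}\}\Big),$$

where $\bar U_b$ is an average of $b$ independent uniform samples. Every term is positive, and the terms have a positive limit by the central limit theorem. Thus $q>0$, and the test ends almost surely.

By symmetry, the report is positive with probability $1/2$. Choose $M$ so that a positive report within $M$ runs has probability greater than $\delta$. This probability is the integral of $\prod_{i\le M}\frac{1-3px_i}{2}$ over a fixed set, so it is a polynomial in $p$. It therefore remains greater than $\delta$ for small $p>0$. A positive report gives $\gamma_L=1/2>R$. $\square$

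To repair the guarantee, we add a *confirmation* to each test. When the test stops after $\tau$ runs, draw $4\tau$ new samples, with average $\tilde Q$. Report the sign of $\tilde Q$ if $|\tilde Q|\ge\sqrt{c/(4\tau)}$, and otherwise report nothing.

**Proposition 4.** *With confirmation, $R$ remains in $[\min A,\max A]$ throughout the execution with probability at least $1-\delta$. Under the sequential schedule, Proposition 1 continues to hold with its bound multiplied by $\sqrt5$.*

*Proof.* The root can be lost only through a positive report at an arm with $\mu<0$, or a negative report at an arm with $\mu>0$. Given the history at the start of a confirmation, its size $4\tau$ is fixed, so (3) bounds the probability of such a report by $\alpha$. Successive conditioning and (1) give the first claim. Confirmation multiplies the length of a test, and hence its contribution to $\sum_t\mu(\gamma_t)^2$, by at most five. This gives the second. $\square$

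The price is that a test may abstain, leaving a wider interval. For a fixed arm with $\mu\ne0$, this becomes rare as $\delta\to0$. Indeed, under the sequential schedule, $\tau\ge c/\Delta^2\to\infty$ and $\tau\hat Q_\tau^2\ge c>(\tau-1)\hat Q_{\tau-1}^2$. The strong law gives $c/\tau\to\mu^2$, so the confirmation threshold tends to $|\mu|/2$, while $\tilde Q\to\mu$ in probability.

## Conclusions

The square-root regret of CABS follows from one fact: with high probability, each test adds a bounded amount to the sum of squared expected margins. A bound that is uniform over instances holds when the stopping condition is checked after every run, and fails for the printed batches. With one confirmation per test, the same solver also meets the intended error rate.
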